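# Horizon-Free Linear Bandits: The Optimal Constant √2 via Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandits with finitely many arms, the optimal asymptotic regret is known exactly and can be attained without knowing the horizon. For linear bandits with a continuum of actions, the best leading constant of a horizon-free policy has not been known, and the general bounds for Thompson sampling exceed the lower bounds by a factor $\sqrt{\log T}$. We prove that, for every compact action set in $\mathbb R^d$ and every Gaussian prior, unmodified Thompson sampling has Bayesian regret at most $\sqrt2\,\sigma d\sqrt T+O(1)$, where $\sigma^2$ is the noise variance. We also prove that no horizon-free method can replace $\sqrt2$ by a smaller universal constant. The lower bound holds instance by instance. At almost every parameter, the optimal horizon-free coefficient of $\sigma\sqrt T$ lies between $\max\{3c/\sqrt8,\ \sqrt2(c-4\sqrt c)\}$ and $\sqrt2\,c$, where $c$ is a geometric quantity equal to $d-1$ on the ball. A learner who is told $T$ achieves the coefficient $c$. Thus knowledge of the horizon changes the leading term of the regret on curved action sets.

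## 1 Introduction

Linear bandits model repeated decisions whose mean rewards depend linearly on an unknown parameter. In many applications the number of decisions is not fixed in advance, so one policy must perform well at every horizon. This is the classical formulation of Lai and Robbins (1985), who fix a policy and let the horizon grow.

For finite action sets, the resulting theory is exact. Optimal regret is logarithmic with a known constant (Graves and Lai, 1997; Lattimore and Szepesvári, 2017), and horizon-free policies attain that constant (Kirschner et al., 2021). For independent Bernoulli arms, Thompson sampling attains it (Kaufmann et al., 2012). On a sphere, the optimal order is instead $d\sqrt T$ (Rusmevichientong and Tsitsiklis, 2010), and to our knowledge three basic questions have remained open. What leading constant can a single policy achieve? Does knowing the horizon help? Does Thompson sampling achieve the optimal constant, or even the optimal order on general action sets?

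The difficulty is that, on a curved set, exploitation also explores. The greedy action moves whenever the estimate changes, and this motion supplies information at no additional cost. Measured by the trace of the design matrix, this free information can have the same order as the information bought by deliberate exploration. A sharp lower bound must therefore control how much of it an arbitrary adaptive policy can use.

Our analysis is organized around the derivative of the optimal action with respect to the parameter, which is the Hessian of the support function. For the upper bound, the posterior average of this Hessian governs both the current regret of Thompson sampling and its decrease in the next round. For the lower bound, we reduce the action set near its optimal point to a paraboloid. In the reduced problem, a resolvent potential shows that free information improves the constant only by a lower-order term.

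**Contributions.**

- We bound the Bayesian regret of Thompson sampling by $\sqrt2\,\sigma d\sqrt T+O(1)$ for every compact action set and Gaussian prior. This removes the logarithmic factor from earlier bounds.
- We prove a lower bound for all horizon-free policies on all compact action sets. It shows that $\sqrt2$ is the optimal universal constant, and that Thompson sampling is optimal on the ball up to a factor $1+O(d^{-1/2})$.
- We determine the instance-wise horizon-free constant up to a factor that is at most $4/3$ and tends to one as $c$ grows. The lower bound strictly exceeds the regret attainable with a known horizon whenever $c>0$.
- We evaluate the bounds in closed form for ellipsoids, bandit PCA, and bilinear bandits.

## 2 Related Work

Optimistic algorithms attain regret $d\sqrt T$ up to logarithms on general action sets (Dani et al., 2008; Abbasi-Yadkori et al., 2011). Rusmevichientong and Tsitsiklis (2010) obtain the order $d\sqrt T$ on the sphere by alternating exploration and greedy play. Zhang et al. (2025) prove a local minimax lower bound of $\sigma(d-2)\sqrt T/16$ on ellipsoids and match it up to a universal factor with a known horizon. Banerjee et al. (2022) show that curvature forces the expected design matrix to grow in every direction.

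For Thompson sampling, the information ratio (Russo and Van Roy, 2016; Dong and Van Roy, 2018) and elliptical potentials (Kalkanlı and Özgür, 2020; Hamidi and Bayati, 2023) give Bayesian bounds of order $d\sqrt{T\log T}$. Zhu et al. (2026) separate the effect of the prior from that of the noise, up to logarithms. Frequentist bounds on curved sets also contain logarithms (Abeille et al., 2025; Güçlü et al., 2026). We use the support-function view of Abeille and Lazaric (2017) and the trace inequality of Russo and Van Roy. Hessians of smoothed support functions are familiar from perturbed-leader methods (Abernethy et al., 2014; Wei, 2026). Our proof differs in using the instantaneous regret itself as the potential.

Lower bounds on $T^{-1/4}$ neighborhoods and the trade-off between information and regret are standard in dynamic pricing and control; see Keskin and Zeevi (2014) and, for sharp constants in related problems, arXiv:2612.11287. Hessian-weighted design criteria appear in Wagenmaker et al. (2021). Yang and Yuan (2026) identify the Hessian of the support function as the local loss matrix under full information. In adversarial prediction with expert advice, an unknown horizon is known to change the optimal constant (Luo and Schapire, 2014; Harvey et al., 2020). We establish such a separation at fixed stochastic instances.

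## 3 Preliminaries

Let $\mathcal A\subset\mathbb R^d$ be compact and span $\mathbb R^d$. In round $t$, the learner chooses $A_t\in\mathcal A$ and observes
$$Y_t=\langle\theta,A_t\rangle+\sigma\zeta_t,$$
where $\theta$ is unknown, $\sigma>0$ is known, and the $\zeta_t$ are independent standard Gaussians.

### 3.1 Policies and Regret

Let $h(\theta)=\max_{a\in\mathcal A}\langle\theta,a\rangle$ be the *support function*, let $a^*(\theta)$ be a Borel choice of maximizer, and let $\Delta_\theta(a)=h(\theta)-\langle\theta,a\rangle$. The *regret* and the *Bayesian regret* under a prior density $p$ are
$$R_T(\theta)=\mathbb E_\theta\sum_{t=1}^T\Delta_\theta(A_t),\qquad \mathrm{BR}_T=\int R_T(\theta)\,p(\theta)\,d\theta .$$
A *horizon-free* policy is a single, possibly randomized, rule defined for all rounds. A *horizon-aware* policy may depend on $T$.

Under a nondegenerate prior $N(\hat\theta_0,\Sigma_0)$, the posterior after $t$ rounds is a Gaussian $N(\hat\theta_t,\Sigma_t)$. *Thompson sampling* draws a fresh $Z\sim N(0,I)$ and plays $A_{t+1}=a^*(\hat\theta_t+\Sigma_t^{1/2}Z)$. It is horizon-free.

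### 3.2 Regular Parameters

By Alexandrov's theorem for convex functions (Villani, 2009, Theorem 14.25), for Lebesgue-almost every $\theta$ there is a symmetric $J=J(\theta)\succeq0$ such that
$$
\begin{aligned}
h(\theta+v)&=h(\theta)+\langle a^*(\theta),v\rangle+\tfrac12v^\top Jv+o(|v|^2),\\
a^*(\theta+v)&=a^*(\theta)+Jv+o(|v|).
\end{aligned}\tag{1}
$$
We call $\theta$ *regular* if (1) holds and either $a^*(\theta)\ne0$ or $J=0$. The derivative of $a^*$, where it exists, vanishes at density points of $\{a^*=0\}$. Hence almost every $\theta$ is regular, without any smoothness assumption on $\mathcal A$.

### 3.3 Designs and Enclosing Paraboloids

A *design* is a finitely supported nonnegative measure $\mu$ on $\mathcal A$. Its cost is $\mu(\Delta_\theta)=\sum_a\mu(a)\Delta_\theta(a)$, and its information matrix is $V(\mu)=\sum_a\mu(a)aa^\top$. For regular $\theta$, define
$$c(\theta)=\inf_{\mu:\,V(\mu)\succ0}\sqrt{2\,\mu(\Delta_\theta)\operatorname{tr}\big(JV(\mu)^{-1}\big)} .\tag{2}$$
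A countable family of designs suffices in this infimum, so $c$ is measurable.

A matrix $B\in\mathbb R^{d\times d}$ is *admissible* if $|B^\top a|^2\le2\Delta_\theta(a)$ for all $a\in\mathcal A$. Geometrically, $B$ describes a paraboloid that contains $\mathcal A$ and touches it at $a^*(\theta)$. Lemma A.2 shows that
$$c(\theta)=\max_{B\text{ admissible}}\operatorname{tr}\big[(B^\top JB)^{1/2}\big]\le\operatorname{rank}J .\tag{3}$$

## 4 The Horizon-Free Regret Constant

We first bound the regret of Thompson sampling, and then give the lower bound and its instance-wise counterpart. The proofs are in Appendices B, C, and D.

**Theorem 4.1.** *Let the prior be $N(\hat\theta_0,\Sigma_0)$ and put $s=\max_{a\in\mathcal A}a^\top\Sigma_0a$. The Bayesian regret of Thompson sampling in round $t$ is nonincreasing in $t$. For every $T$,*
$$\mathrm{BR}_T\le d\sqrt{2(\sigma^2+s)T}\qquad\text{and}\qquad \mathrm{BR}_T\le\sigma d\sqrt{2T}+C,$$
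*where $C$ depends only on $d,\sigma,s$.*

**Theorem 4.2.** *Let*
$$g(c)=\max\Big\{\frac{3c}{\sqrt8},\ \sqrt2\,\big(c-4\sqrt c\big)\Big\}.$$
*Every horizon-free policy satisfies*
$$\limsup_{T\to\infty}\frac{R_T(\theta)}{\sigma\sqrt T}\ge g(c(\theta))\quad\text{for almost every }\theta .$$
*For every prior density $p$, it also satisfies*
$$\limsup_{T\to\infty}\frac{\mathrm{BR}_T}{\sigma\sqrt T}\ge\int g(c(\theta))\,p(\theta)\,d\theta .$$

**Theorem 4.3.** *There is a horizon-free policy with*
$$\limsup_{T\to\infty}\frac{R_T(\theta)}{\sigma\sqrt T}\le\sqrt2\,c(\theta)\quad\text{for almost every }\theta .$$
*There is a horizon-aware policy for which the same holds with $c(\theta)$ in place of $\sqrt2\,c(\theta)$.*

On the unit ball $c(\theta)=d-1$ (Section 5), and $g(d-1)/d\to\sqrt2$. This gives the following exact statement.

**Corollary 4.4.** *Let $C^\star$ be the infimum of the constants $C$ such that, for every dimension, action set, and Gaussian prior, some horizon-free policy has $\mathrm{BR}_T\le(C+o(1))\sigma d\sqrt T$. Then $C^\star=\sqrt2$, and Thompson sampling attains it. The infimum is also $\sqrt2$ if the bound is required of $R_T(\theta)$ at almost every $\theta$.*

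**Remarks.** (*i*) The horizon-aware bound is an explore-then-commit calculation, included for comparison. Theorem 4.2 shows that horizon-free policies exceed it by a factor of at least $3/\sqrt8>1.06$ wherever $c>0$, outside a null set. This already applies to the circle. The factor tends to $\sqrt2$ as $c$ grows.

(*ii*) The following heuristic explains the constant. In one normalized direction, holding information $M_t$ costs $\frac12M_T$ for exploration and $\frac12\int_0^Tdt/M_t$ for estimation error. With a known horizon, buying $M=\sqrt T$ at the start costs $\sqrt T$ in total. The schedule $M_t=m\sqrt t$ costs $(m/2+1/m)\sqrt T\ge\sqrt{2T}$. This calculation ignores free information. The main work in Theorem 4.2 is to show that free information saves only $O(\sqrt c)$.

(*iii*) Some exceptional set is necessary in Theorem 4.2, because a policy that always plays $a^*(\theta_0)$ has no regret at $\theta_0$. The theorem requires no consistency assumption on the policy.

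## 5 Applications to Ellipsoids, PCA, and Bilinear Bandits

We evaluate $c$ for three standard action sets. In the two matrix examples, it can be much smaller than the ambient dimension.

**Theorem 5.1.** *In each row below, the stated parameters are regular and $c=k$. The optimal horizon-free coefficient of $\sigma\sqrt T$ therefore lies between $g(k)$ and $\sqrt2\,k$ almost everywhere.*

| Problem | Actions | Parameters | $k$ |
|---|---|---|---|
| Centered ellipsoid | linear image of the unit ball in $\mathbb R^d$ | $\theta\neq0$ | $d-1$ |
| Bandit PCA | rank-$r$ orthogonal projectors on $\mathbb R^n$, $1\le r<n$ | symmetric, eigenvalues $\lambda_r>\lambda_{r+1}$ | $r(n-r)$ |
| Bilinear bandit | $xy^\top$ with unit $x\in\mathbb R^{n_1}$, $y\in\mathbb R^{n_2}$ | singular values $s_1>s_2$ | $n_1+n_2-2$ |

In each case $h$ is smooth near the parameter and $a^*\ne0$, so the parameter is regular. We verify that $\operatorname{rank}J=k$ and that
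$$\langle a,J^\dagger a\rangle\le2\Delta_\theta(a)\qquad(a\in\mathcal A),\tag{4}$$
where $J^\dagger$ is the pseudoinverse. Then $B=(J^\dagger)^{1/2}$ is admissible and gives equality in (3).

### 5.1 Ellipsoids

Definition (2) is invariant under invertible linear changes of coordinates, so consider the unit ball with $\theta=|\theta|e_1$. Then $J=(I-e_1e_1^\top)/|\theta|$, and
$$\langle a,J^\dagger a\rangle\le|\theta|(1-a_1^2)\le2|\theta|(1-a_1)=2\Delta_\theta(a).$$

### 5.2 Bandit PCA

Work in an eigenbasis of the parameter. By first-order perturbation theory, $J$ divides the $(i,j)$ and $(j,i)$ entries by $\lambda_i-\lambda_j$ when $i\le r<j$, and annihilates all other entries. Choose $\lambda_{r+1}<\lambda<\lambda_r$. Since $A$ and $I-A$ are projectors and $\operatorname{tr}A=r$,
$$
\Delta_\theta(A)=\sum_{i\le r}(\lambda_i-\lambda)(1-A_{ii})+\sum_{j>r}(\lambda-\lambda_j)A_{jj}
\ge\sum_{i\le r<j}(\lambda_i-\lambda_j)A_{ij}^2=\tfrac12\langle A,J^\dagger A\rangle .
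$$

### 5.3 Bilinear Bandits

Write the parameter as $\operatorname{diag}(s_1,S)$ with $\|S\|<s_1$, and write $x=(x_1,x')$, $y=(y_1,y')$. Near the optimum, $2\Delta_\theta$ agrees to second order with the positive definite form
$$\mathsf q(x',y')=s_1(|x'|^2+|y'|^2)-2x'^\top Sy'.$$
Hence $J$ inverts $\mathsf q$ on the off-diagonal entries of the first row and column, and vanishes on the other entries. For $A=xy^\top$, this gives $\langle A,J^\dagger A\rangle=\mathsf q(y_1x',x_1y')$. Put $\delta=1-x_1y_1\ge0$ and $\tau=|x'||y'|$. Then
$$2\Delta_\theta(A)-\langle A,J^\dagger A\rangle=s_1(\delta^2+\tau^2)-2\delta\,x'^\top Sy'\ge s_1(\delta-\tau)^2\ge0.$$

## 6 Conclusion

The optimal universal constant for horizon-free linear bandits is $\sqrt2$, and Thompson sampling attains it under Gaussian priors. On curved action sets, not knowing the horizon has a leading-order cost at almost every instance.

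Several limitations remain. For a fixed value of $c$, we do not identify the exact constant within $[g(c),\sqrt2c]$. The guarantee for Thompson sampling is Bayesian and uses both the Gaussian prior and the fixed action set. The policy of Theorem 4.3 establishes attainability and is not designed for efficient computation. The exact constant on the circle and an extension of Theorem 4.1 to other priors are natural next questions.

## Appendix A. Geometric Preliminaries

Fix a regular $\theta$ and write $a_*=a^*(\theta)$. Constants $C$ may change from line to line. Because $h$ is Lipschitz and $a^*$ is bounded, each remainder $o(|v|^k)$ in (1) is also at most $C|v|^k$ on all of $\mathbb R^d$. In this appendix, $o(|v|^k)$ includes such a global bound.

**Lemma A.1.** *For all $a\in\mathcal A$ and $v\in\mathbb R^d$,*
$$|a-a_*|^2\le C\Delta_\theta(a),\tag{5}$$
$$\tfrac12\Delta_\theta(a)-C|v|^2\le\Delta_{\theta+v}(a)\le\tfrac32\Delta_\theta(a)+C|v|^2,\tag{6}$$
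$$\Delta_\theta(a^*(\theta+v))=\tfrac12v^\top Jv+o(|v|^2).\tag{7}$$

*Proof.* We have
$$0\le\Delta_{\theta+v}(a)=\Delta_\theta(a)-\langle v,a-a_*\rangle+\Delta_{\theta+v}(a_*),$$
and $0\le\Delta_{\theta+v}(a_*)\le C|v|^2$ by (1). Taking $v=(a-a_*)/(2C)$ proves (5). Consequently $|\langle v,a-a_*\rangle|\le\frac12\Delta_\theta(a)+C|v|^2$, which proves (6). The left side of (7) equals $h(\theta)-h(\theta+v)+\langle v,a^*(\theta+v)\rangle$, so (7) follows from (1). ∎

**Lemma A.2.** *Every admissible $B$ satisfies $B^\top a_*=0$ and $B^\top JB\preceq I$. Moreover, (3) holds.*

*Proof.* Admissibility at $a_*$ gives $B^\top a_*=0$. Admissibility at $a^*(\theta+v)$, together with (1) and (7), gives $JBB^\top J\preceq J$. Hence $(B^\top JB)^2\preceq B^\top JB$. This proves $B^\top JB\preceq I$ and $\operatorname{tr}[(B^\top JB)^{1/2}]\le\operatorname{rank}J$.

For $V=V(\mu)\succ0$, the nuclear norm satisfies
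$$\operatorname{tr}[(B^\top JB)^{1/2}]=\|J^{1/2}B\|_*\le\|J^{1/2}V^{-1/2}\|_F\|V^{1/2}B\|_F\le\sqrt{2\mu(\Delta_\theta)\operatorname{tr}(JV^{-1})}.$$
Thus every admissible $B$ has value at most $c=c(\theta)$.

For the converse, rescaling designs shows that $c=\inf_\mu\{\mu(\Delta_\theta)+\frac12\operatorname{tr}(JV(\mu)^{-1})\}$. Therefore the convex cone
$$\mathcal C_1=\{(V,x):V\preceq V(\mu),\ x\ge\mu(\Delta_\theta)\text{ for some design }\mu\}$$
is disjoint from the open convex set
$$\mathcal C_2=\{(V,x):V\succ0,\ x<c-\tfrac12\operatorname{tr}(JV^{-1})\}.$$
By separation, some nonzero functional $\frac12\operatorname{tr}(QV)-\tau x$ is nonpositive on $\mathcal C_1$ and nonnegative on $\mathcal C_2$. The first property gives $Q\succeq0$, $\tau\ge0$, and $a^\top Qa\le2\tau\Delta_\theta(a)$. If $\tau=0$, then $Q=0$ because $\mathcal A$ spans. We may therefore take $\tau=1$, so $Q^{1/2}$ is admissible.

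The second property gives $2c\le\operatorname{tr}(QV)+\operatorname{tr}(JV^{-1})$ for all $V\succ0$. Put $Q_\delta=Q+\delta I$ and $J_\delta=J+\delta I$, and choose
$$V=Q_\delta^{-1/2}(Q_\delta^{1/2}J_\delta Q_\delta^{1/2})^{1/2}Q_\delta^{-1/2}.$$
Then $c\le\operatorname{tr}[(Q_\delta^{1/2}J_\delta Q_\delta^{1/2})^{1/2}]$. Letting $\delta\to0$ shows that $B=Q^{1/2}$ attains $c$. ∎

The next lemma shows that a slightly widened paraboloid follows the optimal action as the parameter moves.

**Lemma A.3.** *Let $B=\rho B_0$, where $B_0$ is admissible and $0<\rho<1$. Uniformly in $a\in\mathcal A$,*
$$\Delta_{\theta+v}(a)\ge\tfrac12|B^\top(a-Jv)|^2-o(|v|^2).$$

*Proof.* Put $w=B^\top(a-Jv)$. If $|v|$ is bounded away from zero, then $|w|^2\le C|v|^2$. It remains to consider small $v$.

If $|w|>|v|^{1/3}$, then
$$\Delta_{\theta+v}(a)\ge\Delta_\theta(a)-C|v|\ge\frac{|w|^2}{2\rho^2}-C|v|\ge\tfrac12|w|^2.$$
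If $|w|\le|v|^{1/3}$, put $y=Bw$. The inequality $\langle\theta+v+y,a\rangle\le h(\theta+v+y)$ and (1) give
$$
\Delta_{\theta+v}(a)\ge\langle y,a-a_*-Jv\rangle-\tfrac12y^\top Jy-o(|v|^2+|w|^2).
$$
By Lemma A.2, the first two terms sum to at least $(1-\rho^2/2)|w|^2$. The margin $(1-\rho^2)|w|^2/2$ absorbs the part of the remainder proportional to $|w|^2$. ∎

## Appendix B. Proof of Theorem 4.1

Let $\mathbb E_t$ denote expectation given the first $t$ rounds. For round $t+1$, define
$$X_t=\Sigma_t^{1/2}A_{t+1}=\Sigma_t^{1/2}a^*(\hat\theta_t+\Sigma_t^{1/2}Z),\qquad G_t=\mathbb E_t[X_tZ^\top].$$
The function $y\mapsto\mathbb E_t\,h(\hat\theta_t+\Sigma_t^{1/2}(y+Z))$ is smooth and convex. Differentiating once through $h$ and once through the Gaussian density shows that its Hessian at zero is $G_t$. In particular, $G_t$ is symmetric and positive semidefinite.

**Regret in one round.** Given the past, $A_{t+1}$ is independent of $\theta$ and has the law of $a^*(\theta)$. Its conditional expected regret is therefore
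$$r_t=\mathbb E_t\langle\theta-\hat\theta_t,a^*(\theta)\rangle=\operatorname{tr}G_t.$$
Put $\bar r_t=\mathbb Er_t$. The Gaussian posterior update is
$$\hat\theta_{t+1}-\hat\theta_t=\frac{\Sigma_tA_{t+1}\big(\langle\theta-\hat\theta_t,A_{t+1}\rangle+\sigma\zeta_{t+1}\big)}{\sigma^2+|X_t|^2}.$$
Since $\mathbb E_t[a^*(\theta)(\theta-\hat\theta_t)^\top]=\Sigma_t^{-1/2}G_t\Sigma_t^{1/2}$, we obtain
$$\bar r_t-\bar r_{t+1}=\mathbb E\langle\hat\theta_{t+1}-\hat\theta_t,a^*(\theta)\rangle=\mathbb E\,\frac{X_t^\top G_tX_t}{\sigma^2+|X_t|^2}\ge0.\tag{8}$$

**A cubic recursion.** Let $\chi_t=Z^\top G_tZ/\operatorname{tr}G_t$, with $\chi_t=1$ if $G_t=0$. Put $v_t=\mathbb E_t[|X_t|^2\chi_t]$. We have
$$\mathbb E_t[X_t^\top G_tZ]=\operatorname{tr}(G_t^2)\ge r_t^2/d.$$
Cauchy–Schwarz in the semi-inner product defined by $G_t$ gives
$$\frac{r_t^4}{d^2}\le\mathbb E_t\Big[\frac{X_t^\top G_tX_t}{\sigma^2+|X_t|^2}\Big]\cdot r_t(\sigma^2+v_t).$$
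The function $(r,y)\mapsto r^3/y$ is jointly convex for $r\ge0$, $y>0$. With $\bar v_t=\mathbb Ev_t$, Jensen's inequality and (8) yield
$$\bar r_t-\bar r_{t+1}\ge\frac{\bar r_t^3}{d^2(\sigma^2+\bar v_t)}.$$
If $\bar r_t=0$, there is nothing more to bound. Otherwise, convexity of $x\mapsto x^{-2}$ gives
$$\bar r_t^{-2}\ge\bar r_0^{-2}+\frac2{d^2}\sum_{i<t}\frac1{\sigma^2+\bar v_i}.\tag{9}$$

**The first bound.** Since $\Sigma_t\preceq\Sigma_0$, we have $|X_t|^2\le s$. Hence $\bar v_t\le s$ and $\bar r_0\le\sqrt{sd}$. By (9),
$$\bar r_t\le d\sqrt{\frac{\sigma^2+s}{2t+1}}.$$
The first bound follows from $\sum_{t=0}^{T-1}(2t+1)^{-1/2}\le\int_{-1/2}^{T-1/2}(2x+1)^{-1/2}dx=\sqrt{2T}$.

**The second bound.** The determinant identity and the AM–GM inequality give
$$\prod_{i<t}\Big(1+\frac{|X_i|^2}{\sigma^2}\Big)=\det(\Sigma_0\Sigma_t^{-1})\le\Big(1+\frac{ts}{d\sigma^2}\Big)^d.$$
Since $x\le(\sigma^2+s)\log(1+x/\sigma^2)$ on $[0,s]$, it follows that $\sum_{i<t}|X_i|^2=O(\log t)$ on every path.

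Conditionally on the past, $\chi_i$ is either $1$ or a convex combination of squared standard Gaussians. Thus $\mathbb Ee^{\chi_i/4}\le\sqrt2$, and $\mathbb E(\chi_i-4\log t)_+\le4\sqrt2/t$. Therefore
$$\sum_{i<t}\bar v_i\le4\log t\cdot\mathbb E\sum_{i<t}|X_i|^2+4\sqrt2\,s=O(\log^2t).$$
Applying Jensen's inequality to the sum in (9) now gives
$$\bar r_t\le d\sqrt{\frac{\sigma^2+O(t^{-1}\log^2t)}{2t}}\le\frac{\sigma d}{\sqrt{2t}}+O(t^{-3/2}\log^2t).$$
The last term is summable, and all constants depend only on $d,\sigma,s$. ∎

## Appendix C. Proof of Theorem 4.2

Since $c(\theta/\sigma)=c(\theta)$, rescaling lets us assume $\sigma=1$. Fix a horizon-free policy. For integers $n,L\ge2$, relabel its first $(L-1)n$ rounds as $n+1,\dots,Ln$. Define
$$\Lambda=\sum_{t=n}^{Ln-1}\frac1t,\qquad \mathcal W=\frac2\Lambda\sum_{t=n}^{Ln-1}\frac{\Delta_\theta(A_{t+1})}{\sqrt t},\qquad W_{n,L}(\theta)=\mathbb E_\theta\mathcal W.$$
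Note that $\log L\le\Lambda\le1+\log L$. The theorem follows from a local bound on this weighted regret.

**Lemma C.1.** *Let $\theta_0$ be regular, and let $\Omega$ be a Borel set with Lebesgue density one at $\theta_0$. For $\theta\sim N(\theta_0,n^{-1/2}I)$,*
$$\liminf_{L\to\infty}\ \liminf_{n\to\infty}\ \mathbb E\big[W_{n,L}(\theta)\mathbf 1_\Omega(\theta)\big]\ge g(c(\theta_0)).$$

### C.1 From the Local Bound to the Theorem

Suppose that $\mathrm{BR}_T\le\gamma\sqrt T+C_0$ for all $T$, where $\gamma,C_0\ge0$. Then also $\mathrm{BR}_T\le\gamma\sqrt{n+T}+C_0$. The weights $t^{-1/2}$ decrease, so summation by parts gives
$$\int W_{n,L}\,p\le\frac2\Lambda\Big(\gamma+C_0+\gamma\sum_{t=n}^{Ln-1}\frac{\sqrt{t+1}-\sqrt t}{\sqrt t}\Big)\le\gamma+\frac{2(\gamma+C_0)}{\log L}.\tag{10}$$
On the other hand, for $U\sim N(0,I)$, translation invariance gives
$$\int W_{n,L}\,p=\int\mathbb E\big[(W_{n,L}\,p)(\theta_0+n^{-1/4}U)\big]\,d\theta_0.$$
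At a regular Lebesgue point $\theta_0$ of $p$, apply Lemma C.1 to $\Omega=\{p\ge(1-\delta)p(\theta_0)\}$ and let $\delta\to0$. Fatou's lemma, first in $n$ and then in $L$, together with (10) gives $\int g(c)\,p\le\gamma$. This proves the Bayesian statement.

If the almost-everywhere statement failed, then for some rational $\gamma$ and integer $C_0$ the set
$$\{\theta:\ |\theta|\le C_0,\quad g(c(\theta))>\gamma,\quad R_T(\theta)\le\gamma\sqrt T+C_0\text{ for all }T\}$$
would have positive measure. The uniform prior on this set would contradict the Bayesian statement. ∎

### C.2 Proof of Lemma C.1

We may assume that $c(\theta_0)>0$. Then $J\ne0$, so $a_*=a^*(\theta_0)\ne0$. Let $B_0$ attain (3), fix $0<\rho<1$, and put
$$B=\rho B_0,\qquad H=(B^\top JB)^{1/2}\preceq I,\qquad\bar c=\operatorname{tr}H=\rho\,c(\theta_0).$$
Let $\gamma$ be a finite number strictly larger than the left side of the lemma. We prove that $\gamma\ge g(\bar c)$. Continuity of $g$ then completes the proof as $\rho\to1$.

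There are arbitrarily large $L$ for which $\mathbb E[\mathcal W\mathbf 1_\Omega]\le\gamma$ for infinitely many $n$. We work along these values and introduce a truncation level $K$. Limits are taken in the order $n\to\infty$, $K\to\infty$, $L\to\infty$. In Steps 1–4, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with $K,L$ fixed, uniformly in $t$. Constants $C_L$ do not depend on $K$ or $n$.

**Step 1: Truncating the policy.** Modify the policy so that it switches permanently to $a_*$ once $\sum_t\Delta_{\theta_0}(A_t)$ exceeds $K\sqrt n$. Let $\mathcal W^K$ be its weighted regret, and put $U=n^{1/4}(\theta-\theta_0)$. Couple the two policies until the switch. By (6),
$$\mathcal W^K\le C_L(K+1+|U|^2),\qquad \mathcal W^K\le\mathcal W+C_L|U|^2\mathbf 1_{\rm switch}.\tag{11}$$
Again by (6), a switch implies $K\le C_L(\mathcal W+|U|^2)$. Markov's inequality gives $\mathbb P(\text{switch},\ \theta\in\Omega)\le C_L/K$. Also $\mathbb P(\theta\notin\Omega)\to0$.

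Use the first bound in (11) outside $\Omega$ and the second bound on $\Omega$. Cauchy–Schwarz gives
$$\mathbb E\mathcal W^K\le\gamma+C_LK^{-1/2}+o(1).\tag{12}$$
From now on we use the truncated policy. Put $z_t=B^\top A_t$. By (5) and $B^\top a_*=0$, on every path
$$|z_t|=O(1),\qquad\sum_t\big(|z_t|^2+|A_t-a_*|^2\big)=O(\sqrt n).\tag{13}$$

**Step 2: Reduction to regression with an intercept.** Let $\ell=a_*/|a_*|^2$ and choose $\kappa>0$ with $\kappa\|B\|^2\le1/2$. For large $n$, we can represent the prior as
$$\theta=\theta_0+v+B\beta+\alpha\ell,$$
with independent Gaussians
$$\alpha\sim N(0,1/n),\quad\beta\sim N(0,\kappa n^{-1/2}I),\quad v\sim N\big(0,\ n^{-1/2}(I-\kappa BB^\top)-\ell\ell^\top/n\big).$$
Replace the term $\alpha\langle\ell,A_t\rangle$ in each observation by $\alpha$. The policy then observes
$$Y_t'=\langle\theta_0+v,A_t\rangle+\alpha+\beta^\top z_t+\zeta_t.$$
By (13), the relative entropy between the two joint laws of $(v,\alpha,\beta)$ and the history is
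$$\tfrac12\,\mathbb E\sum_t\alpha^2\langle\ell,A_t-a_*\rangle^2=O(n^{-1/2}).$$
The first bound in (11) holds on every path, and $U$ has the same law in both models. Pinsker's inequality and uniform integrability therefore show that (12) also holds in the modified model. We use that model below.

Let $\mathcal F_t$ be generated by $v$, the policy's internal randomness, and the history through round $t$. Then $A_{t+1}$ is $\mathcal F_t$-measurable. Hats denote conditional means given $\mathcal F_t$. Define
$$\bar z_t=\frac1t\sum_{i=n+1}^tz_i,\qquad M_t=\kappa^{-1}\sqrt n\,I+\sum_{i=n+1}^tz_iz_i^\top-t\bar z_t\bar z_t^\top.$$
The posterior of $(\alpha,\beta)$ is Gaussian. The $\alpha$ entry of its precision matrix is $t$, and the corresponding Schur complement is $M_t$. Thus $\operatorname{Cov}(\beta\mid\mathcal F_t)=M_t^{-1}$. With $y=z_{t+1}-\bar z_t$,
$$\bar z_{t+1}=\bar z_t+\frac y{t+1},\qquad M_{t+1}=M_t+\frac t{t+1}yy^\top.\tag{14}$$
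Given $\mathcal F_t$, the increment $\hat\beta_{t+1}-\hat\beta_t$ is centered with covariance $M_t^{-1}-M_{t+1}^{-1}$.

**Step 3: The reduced cost.** The linearized greedy action in the $z$ coordinates is $b_t=B^\top Jv+H^2\hat\beta_t$. Introduce the normalized variables
$$m_t=\frac{M_t}{\sqrt t},\qquad e_t=t^{1/4}(b_t-\bar z_t),\qquad u_t=t^{1/4}(z_{t+1}-\bar z_t),\qquad q_t=H^2m_t^{-1}u_t.$$
For a sequence $f_t$, write
$$[f]=\frac1\Lambda\sum_{t=n}^{Ln-1}\frac{\mathbb Ef_t}{t}.$$
This is an average under a probability measure. Put
$$S=[\operatorname{tr}(H^2m^{-1})],\qquad D=[\,|u-e|^2\,].$$
These measure the estimation error and the deviation from greedy play, respectively.

Conditioning on $\mathcal F_t$ gives
$$\mathbb E\Delta_\theta(A_{t+1})=\mathbb E\big(h(\theta)-h(\hat\theta_t)\big)+\mathbb E\Delta_{\hat\theta_t}(A_{t+1}).\tag{15}$$
The vectors $n^{1/4}(\theta-\theta_0)$ and $n^{1/4}(\hat\theta_t-\theta_0)$ have bounded fourth moments. The quadratic remainders in (1) and Lemma A.3 therefore have expectation $o(n^{-1/2})$.

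Expand $h$ around $\theta_0$ and use $\mathbb E\alpha^2=1/n$. The first term in (15) equals
$$\tfrac12\mathbb E(\theta-\hat\theta_t)^\top J(\theta-\hat\theta_t)+o(n^{-1/2})=\tfrac12\mathbb E\operatorname{tr}(H^2M_t^{-1})+o(n^{-1/2}).$$
By Lemma A.3 and Young's inequality, the second term is at least
$$\tfrac12\mathbb E|z_{t+1}-b_t-\hat\alpha_tB^\top J\ell|^2-o(n^{-1/2})\ge\tfrac12(1-n^{-1/4})\,\mathbb E|z_{t+1}-b_t|^2-o(n^{-1/2}).$$
Summing with the weights in $\mathcal W^K$ and using (12), we obtain
$$S+D\le\gamma+C_LK^{-1/2}+o(1).\tag{16}$$

**Step 4: Drift inequalities.** Put $\tau_t=(1+|u_t|^2)/t$. By (13) and (14), on every path $|\bar z_t|=O(n^{-1/4})$, $\tau_t=O(n^{-1/2})$, and $\sum_t\tau_t=O(1)$. Moreover, $m_t$ remains in a compact set of positive definite matrices that does not depend on $n$. Since $b_t$ is a martingale with $\mathbb E|b_t|^2=O(n^{-1/2})$, Doob's inequality gives $\mathbb E\max_t|e_t|^2=O(1)$.

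Equation (14) and the Sherman–Morrison formula give
$$
\begin{aligned}
m_{t+1}-m_t&=\tfrac1t\big(u_tu_t^\top-\tfrac12m_t\big)+O(\tau_t/n),\\
\mathbb E(e_{t+1}\mid\mathcal F_t)-e_t&=\tfrac1t\big(\tfrac14e_t-u_t\big)+O\big(\tau_t(1+|e_t|)/n\big),\\
\operatorname{Cov}(e_{t+1}\mid\mathcal F_t)&=\tfrac1tq_tq_t^\top+O(\tau_t/\sqrt n).
\end{aligned}
$$
Consider a potential $\Psi(m,e)=f(m)+e^\top F(m)e$, where $f$ and the symmetric matrix function $F$ are smooth on positive definite matrices. Since $m_{t+1}$ is $\mathcal F_t$-measurable, Taylor's formula gives
$$\mathbb E(\Psi_{t+1}\mid\mathcal F_t)-\Psi_t=\tfrac1t(\mathcal G\Psi)_t+O\big(n^{-1/2}\tau_t(1+|e_t|^2)\big),$$
where
$$\mathcal G\Psi=\big\langle\nabla_m\Psi,\ uu^\top-\tfrac12m\big\rangle+2e^\top F\big(\tfrac14e-u\big)+q^\top Fq.$$
The errors sum to $O(n^{-1/2})$ in expectation. Initially $m_n=\kappa^{-1}I$ and $\mathbb E|e_n|^2\le C$, independently of $n,K,L$. Hence every nonnegative $\Psi$ of this form satisfies
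$$[\mathcal G\Psi]\ge-\frac{C_\Psi}{\log L}-o(1),\tag{17}$$
with $C_\Psi$ independent of $K$ and $L$.

Define
$$P=2\sqrt2\,I-\sqrt2\,H\succeq\sqrt2\,I,\qquad\Gamma=(m+P)^{-1},\qquad\xi=e^\top\Gamma u.$$
We apply (17) to six nonnegative potentials.

| | $\Psi$ | $\mathcal G\Psi$ |
|---|---|---|
| (a) | $\operatorname{tr}m$ | $u^\top u-\frac12\operatorname{tr}m$ |
| (b) | $\operatorname{tr}(H^2m^{-1})$ | $\frac12\operatorname{tr}(H^2m^{-1})-u^\top m^{-1}H^2m^{-1}u$ |
| (c) | $e^\top e$ | $\frac12e^\top e-2u^\top e+q^\top q$ |
| (d) | $\log\det(m+P)$ | $u^\top\Gamma u-\frac12\operatorname{tr}(m\Gamma)$ |
| (e) | $\operatorname{tr}\Gamma$ | $\frac12\operatorname{tr}(\Gamma m\Gamma)-u^\top\Gamma^2u$ |
| (f) | $e^\top\Gamma e$ | $\frac12e^\top(\Gamma+\Gamma m\Gamma)e+q^\top\Gamma q-2\xi-\xi^2$ |

Below, $\lesssim$ and $\gtrsim$ denote inequalities up to an *additive* error that vanishes in the stated order of limits. Thus $S+D\lesssim\gamma$, and $[\mathcal G\Psi]\gtrsim0$ in each row.

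**Step 5: The bound $3\bar c/\sqrt8$.** For $x,y>0$, expanding $\|\sqrt x\,m^{-1/2}H-\sqrt y\,m^{1/2}\|_F^2\ge0$ gives
$$xS+y[\operatorname{tr}m]\ge2\sqrt{xy}\;\bar c.\tag{18}$$
Rows (a)–(c), together with $H\preceq I$, give
$$[|u|^2]\gtrsim\tfrac12[\operatorname{tr}m],\qquad\big[2u^\top e-\tfrac12|e|^2\big]\lesssim[|q|^2]\lesssim\tfrac12S.\tag{19}$$
Consequently,
$$
\begin{aligned}
S+D&\gtrsim S+D+\tfrac34\Big(\big[2u^\top e-\tfrac12|e|^2\big]-\tfrac12S\Big)\\
&=\tfrac58S+\big[|u|^2-\tfrac12u^\top e+\tfrac58|e|^2\big]\\
&\ge\tfrac58S+\tfrac9{10}[|u|^2]\ \gtrsim\ \tfrac58S+\tfrac9{20}[\operatorname{tr}m]\ \ge\ \frac{3\bar c}{\sqrt8}.
\end{aligned}
$$
Hence $\gamma\ge3\bar c/\sqrt8$.

**Step 6: The bound $\sqrt2(\bar c-4\sqrt{\bar c})$.** We may assume $\gamma\le\sqrt2\,\bar c$. Expanding $|u-e-2\sqrt2\,\Gamma u|^2\ge0$ gives
$$|u-e|^2\ge4\sqrt2\,u^\top\Gamma u-8u^\top\Gamma^2u-4\sqrt2\,\xi.$$
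By rows (d) and (e),
$$D\gtrsim\big[2\sqrt2\operatorname{tr}(m\Gamma)-4\operatorname{tr}(\Gamma m\Gamma)\big]-4\sqrt2\,[\xi].$$
Put $N=m-\sqrt2H$. Then $\Gamma=(N+2\sqrt2I)^{-1}$, so $I-2\sqrt2\,\Gamma=N\Gamma=\Gamma N$. Also $\Gamma m\Gamma\preceq\Gamma\preceq m^{-1}$. It follows that
$$
\begin{aligned}
2\sqrt2\operatorname{tr}(m\Gamma)-4\operatorname{tr}(\Gamma m\Gamma)
&=\tfrac12\operatorname{tr}m-\tfrac12\operatorname{tr}(N\Gamma m\Gamma N)\\
&\ge\tfrac12\operatorname{tr}m-\tfrac12\operatorname{tr}(Nm^{-1}N)
=\sqrt2\,\bar c-\operatorname{tr}(H^2m^{-1}).
\end{aligned}
$$
Thus
$$S+D\gtrsim\sqrt2\,\bar c-4\sqrt2\,[\xi].\tag{20}$$

The term $[\xi]$ accounts for the information supplied by the motion of the greedy action. To bound it, expand $D$ and use (19):
$$D\gtrsim\tfrac12[\operatorname{tr}m]+\tfrac12[|e|^2]-[|q|^2].$$
Using (19) again and then (18),
$$[|e|^2+|q|^2]\lesssim2(S+D)-\tfrac12S-[\operatorname{tr}m]\lesssim2\gamma-\sqrt2\,\bar c\le\sqrt2\,\bar c.$$
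Finally, $\Gamma m\Gamma\preceq\Gamma\preceq I/\sqrt2$. Row (f) and Jensen's inequality give
$$[\xi]^2+2[\xi]\le[\xi^2+2\xi]\lesssim\frac{[|e|^2+|q|^2]}{\sqrt2}\lesssim\bar c.$$
Hence $[\xi]\lesssim\sqrt{\bar c}$. Substituting into (20) proves $\gamma\ge\sqrt2(\bar c-4\sqrt{\bar c})$. Together with Step 5, this gives $\gamma\ge g(\bar c)$. ∎

## Appendix D. Proof of Theorem 4.3

The policy alternates exploration and greedy play, as in Rusmevichientong and Tsitsiklis (2010). A separate pilot sample selects its designs.

**Pilot estimates.** Fix a basis contained in $\mathcal A$, and let $\nu$ give unit mass to each of its elements. A *sweep* plays each basis action once. Let $\tilde\theta_j$ be the least-squares estimate from $j$ sweeps, so that $\tilde\theta_j\sim N(\theta,\sigma^2V(\nu)^{-1}/j)$. Let $\tilde J_j$ have $i$th column
$$j^{1/4}\big(a^*(\tilde\theta_j+j^{-1/4}e_i)-a^*(\tilde\theta_j)\big),$$
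where $e_i$ is the $i$th coordinate vector. Define
$$\varepsilon_j(\theta)=\mathbb E_\theta\|\tilde J_j-J\|+\operatorname*{ess\,sup}_{0<|v|\le j^{-1/2}}\frac{|\Delta_\theta(a^*(\theta+v))-\frac12v^\top Jv|}{|v|^2}.$$
By (1), (7), and the global remainder bounds, $\varepsilon_j(\theta)\to0$ at every regular $\theta$.

Egorov's theorem provides increasing sets $E_k$, covering almost all of $\mathbb R^d$, on each of which this convergence is uniform. Choose increasing integers $j_k\ge k^4$ such that $\varepsilon_j\le k^{-2}$ on $E_k$ for all $j\ge j_k$. Put $\eta_j=1/k$ for $j_k\le j<j_{k+1}$, and $\eta_j=1$ for $j<j_1$. Then
$$\eta_j\downarrow0,\qquad\eta_j\ge j^{-1/4},\qquad\varepsilon_j(\theta)/\eta_j\to0\quad\text{for almost every }\theta.\tag{21}$$
The sequence $\eta_j$ does not depend on $\theta$. Fix a regular $\theta$ satisfying (21).

**Selecting designs.** Enumerate as $\mu_1=0,\mu_2,\dots$ the designs with rational weights on a fixed countable dense subset of $\mathcal A$. Let $\mathcal D_j$ consist of the designs $\eta_j\nu+\mu_i$ for which $i\le j$ and both the mass and the support size of $\mu_i$ are at most $j^{1/4}$. Choose $\hat\mu_j\in\mathcal D_j$ to minimize the plug-in version, based on $(\tilde\theta_j,\tilde J_j)$, of
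$$\Phi(\mu)=\max\big\{\mu(\Delta_\theta),\ \sigma^2\operatorname{tr}(JV(\mu)^{-1})\big\}.$$
By rescaling designs in (2), the infimum of $\Phi$ is $\phi=\sigma c(\theta)/\sqrt2$. Density of the $\mu_i$ and $\eta_j\to0$ give $\min_{\mathcal D_j}\Phi\to\phi$. Uniformly on $\mathcal D_j$, the plug-in error is at most
$$Cj^{1/4}|\tilde\theta_j-\theta|+C\|\tilde J_j-J\|/\eta_j,$$
whose expectation tends to zero. Therefore
$$\mathbb E\Phi(\hat\mu_j)\to\phi.\tag{22}$$

**The horizon-free policy.** Block $j=1,2,\dots$ has three stages.

1. Perform one more pilot sweep and compute $\hat\mu_j$.
2. Play each action $a$ in its support $\lceil2j\hat\mu_j(a)\rceil$ times.
3. Compute the least-squares estimate $\check\theta_j$ from all stage-2 observations so far, and play $a^*(\check\theta_j)$ for $4j^3$ rounds.

By (22), the first two stages have expected regret at most $2j(\phi+o(1))$.

The stage-2 actions depend only on pilot data. Conditionally on those data, $\check\theta_j\sim N(\theta,\sigma^2V_j^{-1})$, where
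$$V_j\succeq\sum_{i\le j}2i\,V(\hat\mu_i)\succeq\eta_jj^2V(\nu).$$
Convexity of $V\mapsto\operatorname{tr}(JV^{-1})$ and (22) give
$$\sigma^2\mathbb E\operatorname{tr}(JV_j^{-1})\le\frac{\sum_{i\le j}2i\,\mathbb E\Phi(\hat\mu_i)}{j^2(j+1)^2}=\frac{\phi+o(1)}{j^2}.$$
Since $V_j^{-1}\preceq Cj^{-7/4}I$, the probability that $|\check\theta_j-\theta|>j^{-1/2}$ decays faster than every power of $j$. Hence
$$\mathbb E\Delta_\theta(a^*(\check\theta_j))\le\frac{\sigma^2}2\mathbb E\operatorname{tr}(JV_j^{-1})+\frac{C\varepsilon_j(\theta)}{\eta_jj^2}+o(j^{-2})\le\frac{\phi+o(1)}{2j^2}.\tag{23}$$
Block $j$ therefore has expected regret at most $4j(\phi+o(1))$. The first $j$ blocks last $(1+o(1))j^4$ rounds. Since regret is nondecreasing in $T$,
$$R_T(\theta)\le(2\phi+o(1))\sqrt T=\big(\sqrt2\,\sigma c(\theta)+o(1)\big)\sqrt T.$$

**The horizon-aware policy.** Put $j=\lceil T^{1/4}\rceil$ and perform $j$ pilot sweeps. Play each action $\lceil\sqrt{T/2}\,\hat\mu_j(a)\rceil$ times, and commit to the greedy action for the least-squares estimate from these plays. Exploration takes $o(T)$ rounds. The estimates leading to (23), now with design matrix at least $\sqrt{T/2}\,V(\hat\mu_j)$, give
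$$R_T(\theta)\le\phi\sqrt{T/2}+\frac{T\phi}{2\sqrt{T/2}}+o(\sqrt T)=\big(\sigma c(\theta)+o(1)\big)\sqrt T.\qquad∎$$
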